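# Understanding Input Alignment in Multi-Task Learning: A Frozen Module Can Run Any Network of Square-Root Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-task models in which a deep shared module is frozen and each task trains only a linear map on its input and a linear head on its output. Wu, Zhang and Ré (2020) proposed this method to correct misaligned task data. We determine which networks it can simulate. Take any ReLU module of width $d$ and depth $L$ with bounded spectral norms, and perturb its weights with Gaussian noise. For fixed depth and noise level, with high probability, input alignment lets this one module approximate every network of depth $L/2$ and width $\Omega(\sqrt d/\log(d/\varepsilon))$ to uniform error $\varepsilon$. For a purely random module, the required width is polynomial in the depth. The square root is optimal up to logarithms, even for a module designed for the purpose. In particular, any number of tasks of width $w$ can share a module of capacity $\tilde O(w^2)$, whereas without alignment the capacity must be exponential in $w$.

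## 1 Introduction

A standard way to serve many tasks with one model is to share a large module and give each task a small head. Wu, Zhang and Ré (2020) showed that two things can make this fail: a poor choice of capacity, and a mismatch between the tasks' input covariances. For the second problem they inserted a trainable *alignment matrix* between each task's input and the shared module. With BERT frozen, this improved the average score on five GLUE tasks by 2.35%. Training the input side of a frozen network also underlies adversarial reprogramming (Elsayed et al., 2019) and prompt tuning (Lester et al., 2021). It can succeed even when the frozen network is random (Zhong and Andreas, 2024).

Existing theory says little about this method for deep modules. The analysis of Wu et al. concerns modules with one layer. Universality theorems for prompts construct the frozen weights by hand (Wang et al., 2023; Petrov et al., 2024). Results for deep random networks modify every layer, by pruning or by rescaling (Malach et al., 2020; Giannou et al., 2023). For random networks accessed only through the input, the closest result we know treats one hidden layer and a particular family of classification problems (Englert and Lazić, 2022).

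An alignment matrix can replace the first layer of the module, but it cannot change any later weight. One might therefore expect the later layers to act as fixed features. We show that the input can program them. A single vector added to the input places a linear number of neurons in every layer exactly at their thresholds. Relatively small changes to that vector then switch these neurons on or off in any pattern. A suitable pattern in one layer creates any desired weight matrix, up to scale, between the layers on either side of it.

This leads to three results. On *expressive power*, one frozen module simulates all networks of half its depth and roughly the square root of its width. On *model capacity*, no module does substantially better, and every module without alignment does exponentially worse. On the *optimization scheme*, the alignment can be computed by convex programming when the depth is fixed and the width is polynomially larger.

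## 2 Three Components of Input Alignment

We first set up the model and state the main theorem. We then give matching lower bounds and an algorithm. All proofs are in Appendix A.

### 2.1 Modeling Setup

The shared module has an even number $L\ge2$ of layers of width $d$:
$$B(u)=\operatorname{ReLU}\big(W_L\cdots\operatorname{ReLU}(W_1u)\big),\qquad W_l\in\mathbb R^{d\times d}.$$
Task $i$ has inputs $x$ with $\|x\|\le1$, to which we append a constant coordinate. Its prediction is
$$A_i^\top B\big(R_i(x,1)\big),\tag{1}$$
where only the alignment matrix $R_i$ and the head $A_i\in\mathbb R^d$ depend on the task. For $x\in\mathbb R^{d-1}$, this is the model in Algorithm 1 of Wu et al., with one input coordinate held constant.

*The frozen module.* We assume that
$$W_l=\overline W_l+G_l,\qquad \|\overline W_l\|\le K,$$
where the $\overline W_l$ are arbitrary fixed matrices and the $G_l$ have independent $\mathcal N(0,2/d)$ entries. The case $K=0$ is the usual random initialization. By homogeneity, $K=1/\sigma$ describes any pretrained module with spectral norms at most one, perturbed by noise of spectral norm $O(\sigma)$. Some assumption of this kind is needed, as the zero module shows. We put
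$$\Gamma=L\quad\text{if }K=0,\qquad\qquad \Gamma=e^{(1+K^2)L}\quad\text{if }K>0.$$

*The single-task model.* Let $\mathcal G(w,T)$ be the set of maps $g=g_T$ defined by
$$g_0(x)=x,\qquad g_t(x)=\operatorname{ReLU}\big(V_tg_{t-1}(x)+c_t\big)\in\mathbb R^w,$$
with $\|V_t\|\le1$ and arbitrary biases $c_t$. Let $\mathcal F(w,T)$ consist of the functions $v^\top g$ with $g\in\mathcal G(w,T)$ and $\|v\|\le1$. Shallower networks are included by adding identity layers. Larger weights can be handled by rescaling, since our main bound is polylogarithmic in the accuracy.

**Problem statement.** How large must $d$ be for one frozen module to approximate every single-task model through (1)?

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. For an index set $O$, $u_O$ and $M_O$ denote the corresponding entries of a vector and rows of a matrix. For $x\in\mathbb R^w$, the vector $(x,0)\in\mathbb R^d$ is $x$ padded with zeros.

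### 2.2 Expressive Power

**Example.** Suppose that the module has a single layer with $W_1$ invertible. Then $W_1R_i$ is arbitrary, so (1) gives every one-hidden-layer network of width $d$. This argument stops at the second layer, whose weights are the same for all tasks.

**Theory.** Our main theorem reaches all the layers. It uses only an additive offset on the input.

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $0<\varepsilon<1/2$, and suppose that*
$$d\ \ge\ \Gamma^C\,w^2\log^2(d/\varepsilon).\tag{2}$$
*With probability at least $1-\exp(-d/\Gamma^C)$ over the module, for every $g\in\mathcal G(w,L/2)$ with inputs in $\mathbb R^w$, there are a vector $p\in\mathbb R^d$ and a set $O$ of $w$ output coordinates such that*
$$\sup_{\|x\|\le1}\big\|\,d^{L/4}B\big(p+(x,0)\big)_O-g(x)\big\|\le\varepsilon .$$

We make three remarks.

- The module is drawn once. The target may be chosen after seeing it.
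- At fixed $L$ and $K$, the $d$ entries of $p$ encode a network with $\tilde\Omega(d)$ weights.
- For a random module, (2) is polynomial in $L$. Thus the frozen depth is usable: the module computes, with polynomial overhead, functions that separate deep from shallow networks (Telgarsky, 2016).

**Corollary 2.** *On the event of Theorem 1, let $f_1,\dots,f_k\in\mathcal F(w,L/2)$ be any number of single-task models, with inputs of any dimension. There are $R_i$ and $A_i$ for which (1) is uniformly within $\varepsilon$ of $f_i$, for every $i$.*

*The same holds with error $2\varepsilon$ if the module has arbitrary biases and any activation that differs from ReLU by a bounded function, such as GELU, SiLU or softplus.*

### 2.3 Model Capacity

Wu et al. observed that interference disappears once the shared capacity reaches the sum of the single-task capacities. They concluded that capacity should be kept below this sum in order to force transfer. Corollary 2 shows that with alignment, interference can disappear at a capacity that does not depend on $k$. The next theorem shows that this capacity has the right order, and that alignment is responsible for it.

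**Theorem 3.** *Let $w\ge4$ and $\varepsilon\le w^{-3}/4$.*

*(a) Consider any ReLU module with $L$ layers of width $d$, with arbitrary weights and biases. If (1) approximates every $f\in\mathcal F(w,2)$ to uniform error $\varepsilon$, in some input dimension at least two, then*
$$d\ge c\,w^2/(L\log w)$$
*for a universal constant $c>0$.*

*(b) For each $k\le2^w$ there are $f_1,\dots,f_k\in\mathcal F(w,1)$ on $\mathbb R^w$ with the following property. If $\Phi:\mathbb R^w\to\mathbb R^r$ is any map, and $A_i^\top\Phi$ approximates $f_i$ to uniform error $\varepsilon$ for every $i$, then $r\ge 3k/4-1$.*

Hence, for fixed even $L\ge4$ and polynomially small error, the least width that serves all tasks of width $w$ is $\tilde\Theta(w^2)$. A random module attains it. Part (a) applies even when $R_i$ has $d^2$ trainable entries.

### 2.4 Optimization Scheme

The proof of Theorem 1 selects the switches by solving high-dimensional subset-sum problems. With more width, rounding a convex relaxation is enough.

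**Proposition 4.** *Fix $f\in\mathcal F(w,L/2)$ and $0<\varepsilon<1/2$. Suppose that $d\ge(\Gamma w\log d)^{CL}/\varepsilon^2$, for a large universal constant $C$. With probability at least $1-\exp(-d/\Gamma^C)$, one can compute, from the weights of $f$ and of the module, a pair $(R,A)$ for which (1) has uniform error at most $\varepsilon$. The computation uses linear algebra, one linear program, and $L/2$ box-constrained least squares problems, all of polynomial size.*

**Algorithmic consequence.** At fixed depth, a task can train its own small network and then compile that network into an alignment matrix. Good performance of an aligned frozen module therefore does not, by itself, prove that pretrained features were reused. A frozen random module is the natural control.

## 3 Related Work

**Theoretical studies of multi-task learning.** Sample complexity bounds for shared representations include those of Du et al. (2021) and Zhang et al. (2024). Collins et al. (2024) analyze multi-task feature learning in two-layer ReLU networks. Liu et al. (2026) study transfer in linear networks, and Dittrich et al. (2026) compare the bit costs of joint and separate approximation. In these works the task-specific part follows the shared module.

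**Prompts and reprogramming.** Wang et al. (2023) and Petrov et al. (2024) show that specially constructed transformers become universal approximators through their prompts. Englert and Lazić (2022) prove that an input offset reprograms a random two-layer ReLU network for Bernoulli data models. Theorem 1 treats deep modules whose weights we do not choose, and all targets of a given size at once.

**Tuning parts of a random network.** Malach et al. (2020) prove that pruning a random network can produce any smaller one. Pensia et al. (2020) sharpen this using the subset-sum theorem of Lueker (1998). Giannou et al. (2023) tune normalization parameters in every layer and also obtain a square-root relation between widths. We borrow their idea of synthesizing a matrix as $W'\operatorname{diag}(s)W$. In their setting, $s$ is real and directly trainable. In ours, it is binary, it must be set from the input, and it must cancel signals carried by neurons we do not control. The use of biases as masks appears in Williams et al. (2025).

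**Techniques.** We use Gaussian conditioning on a forward pass, as in the study of adversarial examples by Montanari and Wu (2023), and the block argument of Candès et al. (2006). Fourier methods for random discrepancy problems appear in Hoberg and Rothvoss (2019). Our Lemma 8 replaces the local limit estimate in such arguments by polynomial interpolation. For Gaussian vectors in $\mathbb R^m$, it needs $O(m\log^2(m/\delta))$ vectors to reach accuracy $\delta$. The corresponding bound of Becchetti et al. (2022) is cubic in $m$. Linear dependence on $m$ is what makes (2) tight.

## 4 Conclusions and Future Work

We showed that input alignment can program the hidden layers of a frozen module, and we found the optimal width up to logarithms at fixed depth.

The results concern representation and compilation. We do not show that gradient descent finds these alignments. The construction uses large offsets and high precision, and the constants are too large to apply to models of practical size. Can the simulation be made robust to rounding? What is the optimal dependence on depth? Does the theorem extend to modules with attention and normalization?

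## A Missing Details of Section 2

**Notations.** The exponent in $\Gamma^{O(1)}$ is always universal. Since $\Gamma\ge L\ge2$, such a factor absorbs constants and powers of $L$ and $K+5$. "With high probability" means with failure probability at most $\exp(-d/\Gamma^{O(1)})$. We set
$$\eta=\Gamma^{-C_1},\qquad \beta=\tfrac14(2\pi)^{-1/2}e^{-(K+2)^2/2}.$$
The large constant $C_1$ is fixed in Lemma 7. The constant $C$ in (2) is chosen last.

### A.1 Missing Details of Section 2.2

The proof of Theorem 1 has three steps.

a) We show that the offset $p$ can set the biases of a linear number of neurons in every layer.

b) We prove a subset-sum theorem with linear dependence on the dimension.

c) We use the odd layers as switches and the even layers to compute the target.

#### A.1.1 Controlling Every Layer from the Input

We run a reference forward pass in which neurons close to their thresholds are set to zero. Let $h_0$ be the all-ones vector. For $l\ge1$, define
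$$z_l=W_lh_{l-1},\qquad \nu_l=\sqrt{2/d}\,\|h_{l-1}\|,$$
$$S_l=\{j:|z_{lj}|\le\eta\nu_l\},\qquad I_l=\{j:z_{lj}>\eta\nu_l\},\qquad h_l=D_lz_l .$$
Here $D_l$ and $E_l$ denote the coordinate projections onto $I_l$ and $S_l$. We also put $I_0=[d]$, $D_0=\mathrm{Id}$, and
$$S_l'=\{j\in S_l:|(\overline W_lh_{l-1})_j|\le K\nu_l\}.$$

**Lemma 5.** *With high probability, for all $l$,*
$$\|W_l\|\le K+5,\qquad \beta\eta d\le|S_l'|\le|S_l|\le\eta d,\qquad |I_l|\ge\beta d,\qquad \beta\le\nu_{l+1}^2/\nu_l^2\le(K+5)^2 .$$
*If $K=0$, then $2|I_l|/d$ and $\nu_{l+1}^2/\nu_l^2$ are also within $1/(2L)$ of one. In both cases, $\nu_l$ and $1/\nu_l$ are at most $\Gamma^{O(1)}$, with an exponent independent of $C_1$.*

*Proof.* The first bound is the standard norm estimate for a Gaussian matrix.

Given $h_{l-1}\ne0$, the vector $\zeta=z_l/\nu_l$ has independent $\mathcal N(\bar\zeta_j,1)$ coordinates, with $\sum_j\bar\zeta_j^2\le K^2d/2$. At least half of the indices therefore satisfy $|\bar\zeta_j|\le K$. For these indices, the density of $\zeta_j$ is at least $4\beta$ on $[-2,2]$. For every index, it is at most $0.4$.

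Chernoff bounds give the estimates on $S_l$ and $S_l'$, and show that at least $\beta d$ coordinates exceed one. Since
$$\frac{\nu_{l+1}^2}{\nu_l^2}=\frac2d\sum_j\zeta_j^2\,\mathbf 1\{\zeta_j>\eta\},$$
the remaining lower bounds follow. The upper bound follows from $\|h_l\|\le\|W_l\|\|h_{l-1}\|$.

If $K=0$, both $2|I_l|/d$ and the displayed ratio have mean $1-O(\eta)$, and Bernstein's inequality applies. Multiplying the ratios, starting from $\nu_1=\sqrt2$, proves the last claim. ∎

Let $J_l=W_lD_{l-1}W_{l-1}\cdots D_1W_1$, and stack these matrices into $J\in\mathbb R^{Ld\times d}$. Then $Jh_0=z:=(z_1,\dots,z_L)$. The rows of $J$ are linearly dependent, but small sets of rows are well conditioned.

**Lemma 6.** *There is $\rho=\Gamma^{O(1)}$, independent of $C_1$, such that with high probability*
$$\|\lambda\|/\rho\le\|J^\top\lambda\|\le\rho\|\lambda\|$$
*for every $\lambda\in\mathbb R^{Ld}$ with at most $d/\rho$ nonzero entries.*

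*Proof.* Condition on $z$, and suppose that the bounds of Lemma 5 that depend only on $z$ hold. Let $P_l$ project onto $h_l^\perp$. The forward pass uses $G_l$ only through $G_lh_{l-1}$. Hence the matrices $G_lP_{l-1}$ remain independent and Gaussian.

Fix a unit vector $\lambda=(\lambda_1,\dots,\lambda_L)$, and put $\lambda_0=0$. Define
$$\mu_L=\lambda_L,\qquad \mu_{l-1}=\lambda_{l-1}+D_{l-1}W_l^\top\mu_l,$$
so that $\mu_0=J^\top\lambda$. The projections $D_{l-1}$ and $P_{l-1}$ commute. Given $W_{l+1},\dots,W_L$, we therefore have
$$\mu_{l-1}=\bar\mu_{l-1}+\sqrt{2/d}\,\|\mu_l\|\,\omega,$$
where $\bar\mu_{l-1}$ is fixed and $\omega$ is standard Gaussian in a subspace of dimension $|I_{l-1}|-1$.

Put $\kappa_l=2(|I_l|-1)/d$. Expanding the square and applying Gaussian and chi-squared tail bounds gives
$$1-\frac1L\ \le\ \frac{\|\mu_{l-1}\|^2}{\|\bar\mu_{l-1}\|^2+\kappa_{l-1}\|\mu_l\|^2}\ \le\ 1+\frac1L\qquad\text{for all }l,\tag{3}$$
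with failure probability at most $4L\exp(-c\beta d/L^2)$. Here $0/0$ is read as one. We claim that (3) and the bounds $\|W_l\|\le K+5$ imply
$$1/\rho_0\le\|\mu_0\|\le\rho_0,\qquad \rho_0=\Gamma^{O(1)} .$$

*Lower bound.* Always $\kappa_l\ge\beta$ and $1\le\kappa_0\le2$. If $K=0$, then also $|\kappa_l-1|\le1/L$ for $l\ge1$. In either case, (3) gives $\|\mu_l\|\le\Gamma^{O(1)}\|\mu_0\|$. Moreover $\|\lambda_l\|\le\|\mu_l\|+(K+5)\|\mu_{l+1}\|$, where $\mu_{L+1}=0$. Since $\|\lambda\|=1$, the lower bound follows.

*Upper bound.* If $K>0$, then $\|\mu_0\|\le L(K+5)^L\le\Gamma^{O(1)}$. If $K=0$, then
$$\bar\mu_{l-1}=\lambda_{l-1}+\frac{\langle z_l,\mu_l\rangle}{\|h_{l-1}\|^2}\,h_{l-1},\qquad\langle z_l,\mu_l\rangle=\sum_{j\ge l}\langle z_j,\lambda_j\rangle .$$
The second identity follows from the recursion and $W_{l+1}D_lz_l=z_{l+1}$. All the norms $\|h_j\|$ agree up to a constant factor, and $\|z_j\|\le5\|h_{j-1}\|$. Thus $\|\bar\mu_{l-1}\|=O(L)$, and (3) gives $\|\mu_0\|^2=O(L^3)$.

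Finally, take a $1/(4\rho_0^2)$-net of the unit sphere on each support of size $\lfloor d/\rho\rfloor$. The total number of points is
$$\exp\big(O\big((d/\rho)\log(L\rho\rho_0)\big)\big).$$
If $\rho\ge2\rho_0$ is a large enough power of $\Gamma$, a union bound gives (3) at all these points. Approximation by the net yields the upper bound $2\rho_0$ for every sparse unit vector. It then yields the lower bound $1/\rho_0-2\rho_0/(4\rho_0^2)=1/(2\rho_0)$. ∎

For vectors $\xi_1,\dots,\xi_L\in\mathbb R^d$, define the *reduced network*
$$y_0(x)=(x,0),\qquad y_l(x)=D_lW_ly_{l-1}(x)+E_l\operatorname{ReLU}\big(W_ly_{l-1}(x)+\xi_l\big).\tag{4}$$
Its neurons in $I_l$ are linear, its neurons in $S_l$ have freely chosen biases, and the others are removed.

**Lemma 7.** *Let $C_1$ be large enough. On the events of Lemmas 5 and 6, for every $\xi_1,\dots,\xi_L$ there is $p$ such that*
$$E_LB\big(p+(x,0)\big)=E_Ly_L(x)\qquad\text{for all }\|x\|\le1 .$$

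*Proof.* View $S=\bigcup_lS_l$ as a subset of $[Ld]$. Put $n_0=\lfloor d/(2\rho)\rfloor$. For large $C_1$, we have $|S|\le L\eta d\le n_0$.

We first move every neuron in $S$ to its threshold without changing any other sign. Let $\lambda\in\ker J^\top$. Split $S^c$ into blocks $T_1,T_2,\dots$ of size $n_0$, the last possibly smaller, in decreasing order of $|\lambda_j|$. Lemma 6 gives
$$\|\lambda_S\|\le\rho\|J^\top\lambda_{S\cup T_1}\|\le\rho^2\sum_{i\ge2}\|\lambda_{T_i}\|\le\frac{\rho^2}{\sqrt{n_0}}\|\lambda_{S^c}\|_1 .$$
So $\lambda_{S^c}\mapsto\langle z_S,\lambda_S\rangle$ is a well-defined linear functional on a subspace of $\ell_1(S^c)$. By the Hahn–Banach theorem, it is represented by a vector $e$ with
$$\|e\|_\infty\le\rho^2\|z_S\|/\sqrt{n_0}\le\Gamma^{O(1)}\eta^{3/2}.$$
The exponent of $\Gamma$ here does not depend on $C_1$. Choose $C_1$ so that this bound is less than $\eta\min_l\nu_l$.

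The vector $(-z_S,e)$ is orthogonal to $\ker J^\top$, so it equals $Ju$ for some $u$. Let $p^\star=h_0+u$. Then $Jp^\star$ vanishes on $S$ and has the same strict signs as $z$ elsewhere.

By Lemma 6, the rows of $J$ in $S$ are linearly independent. Choose $q$ with $E_lJ_lq=E_l\xi_l$ for all $l$, and let $p=\tau p^\star+q$. The functions $y_l$ are bounded on the unit ball and do not depend on $\tau$. Hence for large $\tau$, the vector
$$J_lp+W_ly_{l-1}(x)\tag{5}$$
is positive on $I_l$ and negative outside $I_l\cup S_l$. On $S_l$, it equals $W_ly_{l-1}(x)+\xi_l$.

For $l=1$, (5) is the pre-activation of the module at input $p+(x,0)$. If (5) is the pre-activation at layer $l$, then the output of that layer is $D_lJ_lp+y_l(x)$. Consequently (5) is the pre-activation at layer $l+1$ as well. Applying $E_L$ to the last output proves the lemma. ∎

#### A.1.2 Subset Sums in High Dimension

We write $\mathbb E_s$ for the average over uniform $s\in\{0,1\}^n$.

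**Lemma 8.** *For each $c_0\in(0,1]$ there is $C_0$ such that the following holds. Let $v_1,\dots,v_n\in\mathbb R^m$ be independent random vectors satisfying*
$$\mathbb E\,\big|\cos(\langle\theta,v_j\rangle/2)\big|\le e^{-c_0}\qquad\text{whenever }\|\theta\|\ge1.\tag{6}$$
*Let $\Delta\ge1$, $0<\delta<1/2$ and $\Lambda=\log(n/\delta)$. Suppose that*
$$n\ge C_0\Lambda(\Delta+m\Lambda).$$
*Then with probability at least $1-e^{-c_0n/2}$, every $y\in\mathbb R^m$ satisfying*
$$\mathbb E_s\Big\|\sum_js_jv_j-y\Big\|^2\le\Delta^2$$
*is within $2\delta$ of a subset sum of $v_1,\dots,v_n$.*

*Proof.* We show that a slightly blurred distribution of the subset sums is too smooth to have a hole at $y$. Put $\sigma=\delta/\sqrt n$ and $N=\lceil15\Delta+2m\Lambda\rceil$. For large $C_0$,
$$\Lambda\ge1,\qquad 6\Delta\le n,\qquad m+N\le n,\qquad N\Lambda\le c_0n/20 .$$

With $\theta\sim\mathcal N(0,\sigma^{-2}\mathrm{Id})$, define
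$$F(u)=\mathbb E_s\exp\Big(-\frac{\|u-\sum_js_jv_j\|^2}{2\sigma^2}\Big)=\mathbb E_\theta\Big[e^{i\langle\theta,u\rangle}\prod_j\frac{1+e^{-i\langle\theta,v_j\rangle}}2\Big].$$
Every $N$-th derivative of $F$ along a unit vector is bounded by $1+Z$, where
$$Z=\mathbb E_\theta\Big[\mathbf 1\{\|\theta\|\ge1\}\,\|\theta\|^N\prod_j\big|\cos(\langle\theta,v_j\rangle/2)\big|\Big].$$
By independence and (6),
$$\mathbb EZ\le e^{-c_0n}\big(\sqrt{m+N}/\sigma\big)^N\le e^{-c_0n+N\Lambda}.$$
Markov's inequality gives $Z\le1$ with the claimed probability. The rest of the argument is deterministic.

Fix $y$ as in the statement. At least three quarters of the subset sums lie within $2\Delta$ of $y$. That ball is covered by $(6\Delta/\sigma)^m\le e^{2m\Lambda}$ balls of radius $\sigma$ centered in it. One of the centers, $y'$, therefore satisfies
$$F(y')\ge\tfrac34e^{-1/2}e^{-2m\Lambda}\ge\tfrac13e^{-2m\Lambda}.\tag{7}$$

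Suppose that no subset sum is within $2\delta$ of $y$. Then $F\le e^{-n/2}$ on the ball of radius $\delta$ about $y$. Restrict $F$ to a ray from $y$ through $y'$, and interpolate at the distances $i\delta/N$ for $0\le i<N$. Each node is within $2\Delta$ of $y'$. Lagrange's formula with remainder gives
$$F(y')\le Ne^{-n/2}\Big(\frac{2\Delta N}{\delta}\Big)^N+\frac{2(2\Delta)^N}{N!}\le e^{-n/2+3N\Lambda}+2\Big(\frac{2e\Delta}N\Big)^N\le3e^{-N}.$$
Since $N\ge15+2m\Lambda$, this contradicts (7). ∎

We apply this to matrices of rank one, with the Frobenius inner product.

**Lemma 9.** *Let $a\in\mathbb R^w$ and $b\in\mathbb R^q$ have mutually independent coordinates. Suppose that $b_1$ is $\mathcal N(\bar\zeta,1)$ conditioned on $[-\eta,\eta]$, with $|\bar\zeta|\le K$. Suppose that every other coordinate is Gaussian with variance one and arbitrary mean. Then $v=ab^\top/\eta$ satisfies (6) with a universal $c_0$.*

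*Proof.* Let $\|\Theta\|_F\ge1$. We first show that $\|\Theta b\|\ge\eta/8$ with probability at least $1/12$.

Suppose that the first column of $\Theta$ has norm at least $1/2$. Given the other coordinates, the event $\|\Theta b\|<\eta/8$ confines $b_1$ to an interval of length $\eta/2$. The density of $b_1$ varies by a factor of at most $e^{2\eta(K+1)}\le2$ on its support, so it is at most $1/\eta$. The event thus has probability at most $1/2$.

Otherwise, the remaining columns have squared Frobenius norm at least $3/4$. Given $b_1$, the variable $Y=\|\Theta b\|^2$ is the squared norm of a Gaussian vector. It satisfies $\mathbb EY\ge3/4$ and $\mathbb EY^2\le3(\mathbb EY)^2$. The Paley–Zygmund inequality gives $Y\ge3/8$ with probability at least $1/12$.

Given $b$, the variable $X=\langle\Theta,v\rangle$ is Gaussian with standard deviation $\|\Theta b\|/\eta$. When this is at least $1/8$,
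$$\mathbb E\big[\,|\cos(X/2)|\ \big|\ b\,\big]\le\Big(\frac{1+\mathbb E[\cos X\mid b]}2\Big)^{1/2}\le\Big(\frac{1+e^{-1/128}}2\Big)^{1/2}<1 .$$
Averaging over $b$ proves the lemma. ∎

#### A.1.3 Proof of Theorem 1

Put
$$\gamma=d^{-1/2},\qquad \delta=\frac{\varepsilon\,\gamma^{L/2}}{L\,(K+5)^L}.$$
Let $\mathcal V$ be an $(\varepsilon/L)$-net of the spectral unit ball of $w\times w$ matrices, contained in that ball, with $|\mathcal V|\le(3L/\varepsilon)^{w^2}$.

**Choosing the switches.** Fix $\widehat V_1,\dots,\widehat V_{L/2}\in\mathcal V$. We construct sets $O_t$ of $w$ neurons, which will carry layer $t$ of the target. We also construct subspaces $U_t$, which will contain everything in layer $2t$ that varies with $x$. Start with $O_0=[w]$ and $U_0=\operatorname{span}(h_0,e_1,\dots,e_w)$.

At stage $t<L/2$, let the columns of $Q$ be an orthonormal basis of $U_t$ that begins with $h_{2t}/\|h_{2t}\|$. For $s\in\{0,1\}^{S'_{2t+1}}$, padded with zeros, define
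$$M^s=W_{2t+2}\big(D_{2t+1}+\operatorname{diag}(s)\big)W_{2t+1}.$$
Let $O_{t+1}$ consist of the $w$ indices $i\in S_{2t+2}$ with the smallest values of $\mathbb E_s\|e_i^\top M^sQ\|^2$. Choose $s$ to minimize
$$\big\|M^s_{O_{t+1}}Q-\gamma\widehat V_{t+1}Q_{O_t}\big\|_F,\tag{8}$$
breaking all ties by a fixed rule. With this $s$, put
$$U_{t+1}=D_{2t+2}M^sU_t+\operatorname{span}\big(h_{2t+2},\ e_i:i\in O_{t+1}\big).$$
Thus $\dim U_t\le(t+1)(w+1)\le Lw$ for $t<L/2$.

**The switches are accurate.** We claim that with high probability, the minimum in (8) is at most $\delta$ for all stages and all sequences in $\mathcal V$.

Fix a sequence and a stage. Condition on $W_1,\dots,W_{2t}$ and on all the pairs $(S_l,h_l)$. This determines $Q$ and $S'_{2t+1}$. Suppose that the bounds on $|S_l'|$ in Lemma 5 hold. Fix any $O\subseteq S_{2t+2}$ of size $w$. For $j\in S'_{2t+1}$, put
$$a_j=\sqrt{d/2}\,(W_{2t+2}e_j)_O,\qquad b_j=\sqrt{d/2}\,Q^\top W_{2t+1}^\top e_j,\qquad v_j=a_jb_j^\top/\eta .$$

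These vectors are independent and satisfy the hypotheses of Lemma 9, for two reasons:

- The vector $h_{2t+1}$ vanishes at $j$, so the reference pass never uses column $j$ of $W_{2t+2}$.
- The conditioning reveals only one fact about row $j$ of $W_{2t+1}$, namely that $|z_{2t+1,j}|\le\eta\nu_{2t+1}$. The first coordinate of $b_j$ is exactly $z_{2t+1,j}/\nu_{2t+1}$.

We may therefore apply Lemma 8 with
$$n=|S'_{2t+1}|\ge\beta\eta d,\qquad m\le Lw^2,\qquad \Delta=\Gamma^{C_2}w\sqrt d,\qquad \Lambda\le\Gamma^{O(1)}\log(d/\varepsilon),$$
where the constant $C_2$ is chosen below. The requirement $n\ge C_0\Lambda(\Delta+m\Lambda)$ follows from (2) for large $C$.

There are at most $L\,d^w(3L/\varepsilon)^{Lw^2}$ choices of the stage, the set $O$ and the sequence. Each fails with probability at most $e^{-c_0\beta\eta d/2}$. By (2), the conclusion of Lemma 8 holds for all of them with high probability. In particular, it holds for $O=O_{t+1}$.

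On the event of Lemma 5, $\|M^sQ\|_F^2\le(K+5)^4Lw$ for every $s$. Since $O_{t+1}$ selects the $w$ smallest of at least $\beta\eta d$ rows,
$$\mathbb E_s\|M^s_{O_{t+1}}Q\|_F^2\le\frac{(K+5)^4Lw^2}{\beta\eta d}.\tag{9}$$
Also $\|\gamma\widehat V_{t+1}Q_{O_t}\|_F\le\gamma\sqrt w$, and
$$M^s_{O_{t+1}}Q=M^0_{O_{t+1}}Q+\frac{2\eta}d\sum_js_jv_j .$$
Hence the matrix
$$y=\frac d{2\eta}\big(\gamma\widehat V_{t+1}Q_{O_t}-M^0_{O_{t+1}}Q\big)$$
satisfies $\mathbb E_s\|\sum_js_jv_j-y\|_F^2\le\Delta^2$, once $C_2$ is large enough. Lemma 8 bounds the minimum in (8) by $4\eta\delta/d\le\delta$. This proves the claim.

**Choosing the biases.** Now fix any $g\in\mathcal G(w,L/2)$. Choose $\widehat V_t\in\mathcal V$ with $\|\widehat V_t-V_t\|\le\varepsilon/L$, and take the corresponding sets and switches. In the reduced network (4), write $\widehat g_t=\gamma^{-t}(y_{2t})_{O_t}$. We choose the biases inductively so that, on the unit ball,
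$$y_{2t}(x)-y_{2t}(0)\in U_t,\qquad \widehat g_t(0)=g_t(0),\qquad \|\widehat g_t(x)-g_t(x)\|\le2t\varepsilon/L .\tag{10}$$
This holds for $t=0$.

Assume (10) at stage $t$. In layer $2t+1$, give a large positive bias to each neuron with $s_j=1$. Give a large negative bias to the rest of $S_{2t+1}$. The former neurons are then affine on the unit ball, and the latter vanish. With $u(x)=y_{2t}(x)-y_{2t}(0)$, we obtain
$$W_{2t+2}y_{2t+1}(x)=W_{2t+2}y_{2t+1}(0)+M^su(x).$$

In layer $2t+2$, switch off $S_{2t+2}\setminus O_{t+1}$. Choose the biases on $O_{t+1}$ so that the pre-activation at $x=0$ equals $\gamma^{t+1}(V_{t+1}g_t(0)+c_{t+1})$. The first two parts of (10) now hold at stage $t+1$.

Each layer of (4) is $(K+5)$-Lipschitz, so $\|u(x)\|\le(K+5)^L$. Since $u(x)\in U_t$, the bound on (8) gives
$$\widehat g_{t+1}(x)=\operatorname{ReLU}\Big(V_{t+1}g_t(0)+c_{t+1}+\widehat V_{t+1}\big(\widehat g_t(x)-g_t(0)\big)+e(x)\Big),$$
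where
$$\|e(x)\|\le\gamma^{-L/2}(K+5)^L\delta=\varepsilon/L .\tag{11}$$
Using $\|g_t(x)-g_t(0)\|\le1$ and $\|\widehat V_{t+1}\|\le1$, we conclude that
$$\|\widehat g_{t+1}(x)-g_{t+1}(x)\|\le\|\widehat g_t(x)-g_t(x)\|+\|\widehat V_{t+1}-V_{t+1}\|+\frac\varepsilon L\le\frac{2(t+1)\varepsilon}L .$$
This completes the induction.

At $t=L/2$, the error is at most $\varepsilon$, and $\gamma^{-t}=d^{L/4}$. Since $O_{L/2}\subseteq S_L$, Lemma 7 supplies an offset $p$ for which the frozen module has exactly these outputs. ∎

#### A.1.4 Proof of Corollary 2

Write $f_i=v^\top g$ and $g(x)=g'(V_1x)$, where $g'\in\mathcal G(w,L/2)$ has the identity as its first matrix. Apply Theorem 1 to $g'$. Set $R_i(x,1)=(V_1x,0)+p$. Let $A_i$ equal $d^{L/4}v$ on $O$ and zero elsewhere. Since $\|V_1x\|\le1$, the error is at most $\varepsilon$.

Let $\widetilde B$ be the module with biases and the modified activation. Induction over the layers, using that ReLU is Lipschitz, gives $\sup_u\|\widetilde B(u)-B(u)\|<\infty$. Since $B$ is positively homogeneous, $\widetilde B(\tau u)/\tau\to B(u)$ uniformly as $\tau\to\infty$. It remains to replace $(R_i,A_i)$ by $(\tau R_i,A_i/\tau)$ for large $\tau$. ∎

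### A.2 Missing Details of Section 2.3

We use two facts.

First, every $\psi:\{0,\dots,n\}\to\{0,1\}$ with $\psi(0)=0$ has the form
$$\psi(a)=\sum_{i=0}^{n-1}\alpha_i\operatorname{ReLU}(a-i),\qquad|\alpha_i|\le2.\tag{12}$$
To see this, take $\alpha_i=\psi(i+1)-2\psi(i)+\psi(i-1)$, with $\psi(-1)=0$.

Second, $M$ polynomials of degree at most two in $P\le M$ variables realize at most $(C_3M/P)^P$ patterns of positive and nonpositive values, for a universal $C_3$ (Warren, 1968).

*Proof of Theorem 3(a).* Let $n=\lfloor w/2\rfloor$. Consider the $N=n^2$ inputs
$$x_{ab}=(a,b,0,\dots,0)/(2n),\qquad a,b\in[n],$$
and any table $Y\in\{0,1\}^{n\times n}$.

Let the first layer compute $\operatorname{ReLU}(a-i)$ and $\operatorname{ReLU}(b-i)$ for $0\le i<n$. By (12), the second layer can compute
$$\operatorname{ReLU}\big(Y_{aj}+\mathbf 1\{b=j\}-1\big),\qquad j\in[n].$$
These values sum to $Y_{ab}$. The two matrices and the head have norms at most $2n^{3/2}$, $2\sqrt2\,n$ and $\sqrt n$. Their product is at most $w^3$. After rescaling, some $f\in\mathcal F(w,2)$ satisfies $f(x_{ab})=w^{-3}Y_{ab}$. Thresholding (1) at $w^{-3}/2$ must therefore realize all $2^N$ tables.

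On these inputs, only three columns of $R$ matter, giving $3d$ parameters. Fix the activation patterns of the layers before $l$ on all $N$ inputs. The $Nd$ pre-activations of layer $l$ are then affine in those parameters. They have at most $(C_3N)^{3d}$ patterns.

Once all activation patterns are fixed, the $N$ outputs are quadratic in the $4d$ parameters of $R$ and $A$. Repeating each polynomial $4d$ times, we see that they have at most $(C_3N)^{4d}$ threshold patterns. Hence
$$2^N\le(C_3N)^{(3L+4)d},$$
which proves the claim. ∎

*Proof of Theorem 3(b).* Consider the inputs $\{0,1\}^w/\sqrt w$. By (12), each $\{0,1\}$-valued parity has a one-hidden-layer network of width $w$. Its matrix and head have norms at most $w^{3/2}$ and $2\sqrt w$. Thus $w^{-3}$ times any parity belongs to $\mathcal F(w,1)$. Take $k$ distinct parities as the tasks.

Let $\Pi$ project, in $L^2$ of the uniform measure on these inputs, onto the span of the constant function and the coordinates of $\Phi$. The corresponding $\pm1$-valued parities $\chi_1,\dots,\chi_k$ are orthonormal. Each is within $2w^3\varepsilon\le1/2$ of that span. Therefore
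$$r+1\ge\operatorname{tr}\Pi\ge\sum_{i=1}^k\|\Pi\chi_i\|^2\ge3k/4 .\qquad∎$$

### A.3 Proof of Proposition 4

Reduce to inputs in $\mathbb R^w$ as in Corollary 2. Follow the proof of Theorem 1 for this one target, with $\widehat V_t=V_t$ and the larger gain
$$\gamma=\frac{\Gamma^{-C_4}}{\sqrt w\,\log d}.$$
Only the rule for choosing $s$ changes. The new rule is a deterministic function of the same data, so the conditioning argument is unaffected.

By (9), Lemma 8 applies with accuracy parameter $1/4$ and
$$\Delta=\frac{d\,\Gamma^{-C_4}}{\eta\log d}+\Gamma^{C_2}w\sqrt d,$$
provided that $C_4$ and then $C$ are large enough. Hence some binary $s$ makes (8) at most $1/d$. Minimizing (8) over the box $[0,1]^{S'_{2t+1}}$ finds a fractional point that is at least as good.

Round its coordinates independently, preserving their means. This adds a mean-zero error. Each coordinate has variance at most $1/4$, so the second moment of the error is at most the variance under uniform $s$. That variance is bounded by (9). The objective is quadratic, so the method of conditional expectations finds a binary $s$ for which (8) is at most
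$$\delta'=\Gamma^{O(1)}w/\sqrt d .$$

The assumed lower bound on $d$ gives $\gamma^{-L/2}(K+5)^L\delta'\le\varepsilon/L$. Thus (11) still holds, and the head $\gamma^{-L/2}v$ gives error at most $\varepsilon$.

The vector $p^\star$ in Lemma 7 is found by minimizing $\|(Ju)_{S^c}\|_\infty$ subject to $(Ju)_S=-z_S$, which is a linear program. The averages defining $O_t$ are explicit quadratic expressions. The large biases and the scale $\tau$ are computed from the values at $x=0$ and the Lipschitz bound $(K+5)^L$. All remaining steps are linear algebra. ∎
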